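# Online Strategic Classification with Private Radii: Optimal Regret and the Price of Hidden Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online strategic classification in the model of Shao, Blum and Montasser, where each agent can move its features within a ball whose radius is personal and hidden. They analyzed realizable sequences and left agnostic regret open. We determine the optimal regret up to constant factors in all four of their feedback models. The rates are given in terms of the horizon $T$, the class size $n\ge T^2$, and the number $L$ of mistakes of the best hypothesis. In particular, the optimal mistake bound on realizable sequences is $\Theta\big(\sqrt{T\ln n\cdot\ln(eT/\ln n)}\big)$ when only manipulated features are observed. The best previous bound in that model was linear in $n$.

## 1 Introduction

When a classifier decides who gets a loan or a place at a university, the people being classified adapt to it. *Strategic classification* [HMPW16] studies learning under such gaming. Most of its theory assumes that the learner knows how far each agent can move. That ability depends on money, time and advice, which the learner rarely observes.

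Shao, Blum and Montasser [SBM23] removed this assumption by giving each agent a private radius in a known metric space. They distinguished four kinds of feedback. The learner may see the original features before it deploys a classifier (**Before**) or after it does so (**After**). It may instead see only the manipulated features (**Post**), or no features (**Blind**).

Their results assume that some hypothesis is always correct, and they pose agnostic regret as an open problem. Even on realizable sequences, their bounds leave a wide gap once the class is larger than the horizon. In After the lower bound is then trivial, and in Post the upper bound is trivial as well.

We resolve these questions for large classes. Let $n$ be the size of the class, let $\Lambda=\ln n$, and suppose that the best hypothesis makes at most $L$ mistakes in $T$ rounds.

| Feedback | Known, for $L=0$ only [SBM23] | Optimal regret, for every $0\le L\le T$ |
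|---|---|---|
| Before | $\Theta(\Lambda)$ | $\Lambda+(L^2\Lambda)^{1/3}$ |
| After | $O(\min\{\sqrt{T\Lambda},n\})$ and $\Omega(\min\{\frac{T}{n\Lambda},n\})$ | $\sqrt{T\Lambda}+(LT\Lambda)^{1/3}$ |
| Post | $O(n)$, tight as $T\to\infty$ | $\sqrt{T\Lambda\ln\frac{eT}{\Lambda}}+\big(LT\Lambda\ln\frac{eT}{L}\big)^{1/3}$ |
| Blind | $O(n)$, tight as $T\to\infty$ | $T$ |

The upper bounds hold for every metric space and every $2\le n\le e^T$. For larger $n$ the regret is $\Theta(T)$ even without manipulation. The matching lower bounds assume $n\ge T^2$, and they apply to all randomized and improper learners.

Our contributions are as follows.

1. We give the optimal agnostic regret. With no restriction on $L$, it is $\Theta(T^{2/3}\Lambda^{1/3})$ in each of Before, After and Post. If features and radii were revealed after each round, it would be $\Theta(\sqrt{T\Lambda})$.
2. We show that seeing the agent before deployment removes all dependence on the horizon (Section 3).
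3. We show that the horizon cannot be removed when the features arrive after deployment. Our lower bound also shows that the $O(\sqrt{T\Lambda})$ mistake bound of [SBM23] is optimal (Section 4).
4. We give a learner that sees only manipulated features and depends on the class only through $\ln n$. Hiding the original features costs a fractional power of a logarithm, and we determine that cost (Section 5).

**Related Work**

The closest work is [SBM23]. We use its observation that an agent's features order the hypotheses by distance, so that a mistake of one hypothesis implies mistakes of all hypotheses on one side of it. Its online learners deploy a median or a random hypothesis and eliminate that side. Elimination is not available when every hypothesis errs. In Post there is a further obstacle, since a false positive can hide the features that define the order. To our knowledge, the only earlier regret guarantee for general classes in this model comes from treating hypotheses as bandit arms [ACFS02], and it is trivial for $n\ge T$.

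Online strategic classification has also been studied for linear classifiers [DRS+18, CLP20], and on a manipulation graph that is known or belongs to a known family [ABY23, AYZ24, CMMS24, HMS26]. Our Post learner occasionally deploys a classifier that gives the agent no reason to move. This device appears in [ABY23], with the all-positive classifier, and in [AB26], which labels every alternative location negative.

We use exponential weights [FS97] with biased loss estimates. Optimistic estimates [KNVM14], kernel smoothing [BLE17], and truncation to obtain small-loss bounds [AAGO06, ABL18] are established bandit techniques. Here we apply them to the quantiles of the learner's own weights. Deploying a classifier against a private radius resembles posting a price to a buyer. Our hard instances adapt two ideas from that setting: the equal-revenue distribution, and the local perturbation of a demand curve in [KL03].

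## 2 Notation and Setup

Let $(\mathcal X,d)$ be a known metric space. We identify a classifier $f$ with its positive region and write $d(x,f)=\min_{x'\in f}d(x,x')$, with $d(x,\emptyset)=\infty$. As in [SBM23], these minima are assumed to be attained. The learner knows a class $\mathcal H$ of at most $n$ classifiers, but may deploy any classifier.

An *agent* is a triple $(x,r,y)\in\mathcal X\times[0,\infty)\times\{+,-\}$. If $d(x,f)\le r$, the agent moves to a nearest point of $f$ and is *accepted*. Ties are broken by a fixed rule that depends only on $x$ and $f$. Otherwise the agent stays at $x$ and is *rejected*. A *mistake* is the acceptance of a negative agent or the rejection of a positive one.

The environment fixes a sequence of agents. At time $t=1,\dots,T$:

1. In Before, the learner is shown $x_t$.
2. The learner deploys a possibly random classifier $f_t$.
3. The agent responds and ends at a point $\Delta_t$.
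4. The learner is told $y_t$ and whether the agent was accepted.
5. In Before and After, the learner is shown $(x_t,\Delta_t)$. In Post it is shown only $\Delta_t$, and in Blind it is shown neither.

Let $M$ be the learner's expected number of mistakes, and let $L(h)$ be the number of mistakes that $h$ would make on the same agents. The learner is given $T$ and an integer $0\le L\le T$. Its *regret* is the supremum of $M-L(h)$ over all sequences and all $h\in\mathcal H$ with $L(h)\le L$. Thus $L=0$ is the realizable case, and $L=T$ imposes no restriction.

We write $\mathcal R_{\rm Before}$, $\mathcal R_{\rm After}$, $\mathcal R_{\rm Post}$ and $\mathcal R_{\rm Blind}$ for the optimal regret, maximized over metric spaces and classes of size at most $n$. These quantities are nondecreasing in $L$. Throughout, $2\le n\le e^T$, and asymptotic notation hides only absolute constants.

**Observation 1.** *In every model, $\mathcal R\ge\max\{1/2,\Lambda/4\}$.*

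*Proof.* Take $k=\min\{T,\lfloor\log_2n\rfloor\}$ points and let $\mathcal H$ consist of all their subsets. Present each point with radius $0$ and a uniformly random label, and then repeat the last agent. The sequence is realizable, and every learner makes at least $k/2$ mistakes in expectation. ∎

This allows two simplifications in the lower bounds. Every rate $F$ in the table is at most $2T$. If $n\ge T^2$ and $\Lambda<24$, then $T$ is bounded and Observation 1 already gives $\mathcal R=\Omega(F)$. We therefore assume $\Lambda\ge24$ in lower bounds. We may also ignore additive constants, since $\mathcal R\ge cF-2$ and $\mathcal R\ge1/2$ imply $\mathcal R\ge cF/5$.

## 3 Original Features - Before Deployment

This section introduces the two tools used throughout the paper and applies them to Before.

Our learners keep a distribution $p_t$ on $\mathcal H$, starting from the uniform one. The hypotheses that err on an agent lie at one end of the distance order. The following definition makes them an initial segment of $[0,1]$.

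**Definition 1 (Layout).** Sort $\mathcal H$ by increasing $d(x_t,h)$, breaking ties in a fixed way. Assign to the hypotheses consecutive subintervals of $[0,1]$, of lengths $p_t(h)$. If $y_t=+$, reflect all intervals by $q\mapsto1-q$. We denote the resulting interval of $h$ by $I_t(h)$.

Up to endpoints, the intervals of the hypotheses that err on agent $t$ form a segment $[0,u_t)$. The layout depends on $(p_t,x_t,y_t)$, and the hidden radius affects only $u_t$.

In each round the learner constructs a *charge* $G_t:[0,1]\to\mathbb R$. For a learning rate $\eta>0$, it updates
$$
g_t(h)=\frac1{p_t(h)}\int_{I_t(h)}G_t(q)\,dq,\qquad p_{t+1}(h)\propto p_t(h)e^{-\eta g_t(h)}. \tag{1}
$$
When $G_t=0$, the update does not require the layout. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

**Lemma 1.** *Suppose that $\eta G_t\ge-1$, and that there are constants $b_t$ with $\mathbb E_tG_t(q)+b_t\le\mathbf 1\{q<u_t\}$ for almost every $q$. Then for every $h\in\mathcal H$,*
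$$
\mathbb E\sum_t\Big(b_t+\int_0^1G_t\Big)\le L(h)+\frac\Lambda\eta+\eta\,\mathbb E\sum_t\int_0^1G_t^2 .
$$

*Proof.* We have $\sum_hp_t(h)g_t(h)=\int G_t$, and Jensen's inequality gives $\sum_hp_t(h)g_t(h)^2\le\int G_t^2$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, the normalizing constant $N_t$ in (1) satisfies
$$\ln N_t\le-\eta\int G_t+\eta^2\int G_t^2.$$
The inequality $p_{T+1}(h)\le1$ gives $\sum_t\ln N_t\ge-\Lambda-\eta\sum_tg_t(h)$. Finally, averaging the assumption over $I_t(h)$ shows that $\mathbb E_tg_t(h)+b_t$ is at most the indicator that $h$ errs in round $t$. Combine these inequalities and take expectations. ∎

Our lower bounds use a space in which every useful classifier is a set of *sites*, and each agent ranks the sites in a fresh random order.

**Definition 2 (Site space).** Let $s_j\in\mathbb R^n$ have $j$-th coordinate $-2$ and all other coordinates $0$. Equip $\mathcal X=[0,1]^n\cup\{s_1,\dots,s_n\}$ with the $\ell_\infty$ metric, and let $\mathcal H$ consist of the singletons $h_j=\{s_j\}$. For $x\in[0,1]^n$ we have $d(x,s_j)=2+x_j$.

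All random agents on this space have $x$ uniform in the cube, an independent uniform label, and radius at least $1$. Call a classifier *trivial* if it is empty or meets the cube. A trivial classifier rejects everyone or accepts everyone. It errs with probability $1/2$, and its feedback does not depend on the radius. Every other classifier is a set of sites, indexed by a nonempty $A\subseteq[n]$. Its distance from $x$ is $2+\tau_A$, where $\tau_A=\min_{j\in A}x_j$.

**Definition 3 (Profile).** A profile is a measurable function $S:[0,1]^2\to[0,1/2]$ that is nonincreasing and left-continuous in its first argument. Put
$$
\bar S(\tau)=\int_0^1S(\tau,z)\,dz,\qquad v(\tau)=\int_0^1\big(S(\tau,z)-\bar S(\tau)\big)^2dz .
$$
A profile defines distributions $D_1,\dots,D_n,Q$ in which negative agents have $r\in\{1\}\cup[2,3]$. For $\tau\in[0,1]$, the probability that $r\ge2+\tau$, given $x$ and $y=-$, is $S(\tau,x_i)$ under $D_i$ and $\bar S(\tau)$ under $Q$. The radii of positive agents are specified in each application, and have the same law under all these distributions.

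The next lemma says that a learner must either keep paying for not knowing $i$, or pay for $\Omega(\Lambda)$ bits of information about it. An *action* $\varphi$ is a classifier, or in Before a map from $x$ to classifiers. Let $\operatorname{gap}_i(\varphi)$ be its mistake probability under $D_i$ minus that of $h_i$. Let $\operatorname{KL}_i(\varphi)$ be the relative entropy of one round's observations under $D_i$ with respect to those under $Q$.

**Lemma 2.** *Let $n\ge T^2$, $\Lambda\ge24$ and $\alpha,c_0>0$. Suppose that each action $\varphi$ has numbers $c(\varphi)\in[c_0,1]$ and $\varepsilon_i(\varphi)\ge0$ with $\sum_i\varepsilon_i(\varphi)\le1$, such that for all $i$,*
$$
\operatorname{gap}_i(\varphi)\ge\max\{0,\,c(\varphi)-\varepsilon_i(\varphi)\},\qquad
\operatorname{KL}_i(\varphi)\le\alpha\,c(\varphi)+2\varepsilon_i(\varphi).
$$
*Then for every learner there is an $i$ such that, on $T$ independent agents from $D_i$, its expected excess of mistakes over $h_i$ is at least*
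$$\min\Big\{\frac{c_0T}2,\frac{\Lambda}{8\alpha}\Big\}-1 .$$

*Proof.* We bound the average over $i$, so we may assume that the learner is deterministic. Let $\varphi_t$ be its action in round $t$. Let $Z_t^i$ be the likelihood ratio of the first $t$ observations under $D_i$ with respect to $Q$. Let $\nu_i$ be the first $t$ with $Z^i_t\ge\sqrt n$, or $T$ if there is none.

The action $\varphi_t$ and the event $\{t\le\nu_i\}$ are determined by the first $t-1$ observations. On this event $Z^i_{t-1}<\sqrt n$. A change of measure gives
$$
\frac1n\sum_i\mathbb E_{D_i}\sum_{t\le\nu_i}\varepsilon_i(\varphi_t)
=\frac1n\sum_t\mathbb E_Q\sum_iZ^i_{t-1}\mathbf 1\{t\le\nu_i\}\varepsilon_i(\varphi_t)\le\frac T{\sqrt n}\le1. \tag{2}
$$
Put $C=\frac1n\sum_i\mathbb E_{D_i}\sum_{t\le\nu_i}c(\varphi_t)$. All gaps are nonnegative, so by (2) the average excess is at least $C-1$.

Let $\omega=\frac1n\sum_i\Pr_{D_i}(Z^i_{\nu_i}\ge\sqrt n)$. If $\omega\le1/2$, then $\nu_i=T$ with average probability at least $1/2$, and so $C\ge c_0T/2$.

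Suppose that $\omega>1/2$. For $z>0$ we have $\ln z\ge\frac\Lambda2\mathbf 1\{z\ge\sqrt n\}-1/z$. Also $\mathbb E_{D_i}[1/Z^i_{\nu_i}]\le1$. Together with the chain rule and (2), this gives
$$
\frac\Lambda4-1\le\frac1n\sum_i\mathbb E_{D_i}\ln Z^i_{\nu_i}
=\frac1n\sum_i\mathbb E_{D_i}\sum_{t\le\nu_i}\operatorname{KL}_i(\varphi_t)\le\alpha C+2 .
$$
Hence $C\ge\Lambda/(8\alpha)$. ∎

We now turn to Before. After a mistake, our learner charges a short window of hypotheses that must also have erred. A window near the end of the layout would be cut off, leaving part of the mistake uncharged. Seeing $x_t$ first lets the learner stay away from both ends.

> **Algorithm 1: Trimmed Windows** (parameters $\gamma,\eta$)
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and form the intervals of Definition 1, without reflection.
> 2. Draw a uniform point of $[\gamma,1-\gamma]$ and deploy the hypothesis whose interval contains it.
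> 3. Receive $y_t$. Let $V_t$ be the drawn point, reflected if $y_t=+$.
> 4. After a mistake, set $G_t=\frac{1-2\gamma}{\gamma}\mathbf 1_{[V_t-\gamma,V_t]}$. Otherwise set $G_t=0$.
> 5. Update by (1).

**Theorem 1.** *We have $\mathcal R_{\rm Before}\le72\Lambda+8(L^2\Lambda)^{1/3}$. If $n\ge T^2$, then $\mathcal R_{\rm Before}=\Theta\big(\Lambda+(L^2\Lambda)^{1/3}\big)$.*

*Proof.* **Lower bound.** By Observation 1 we may assume $L\ge\Lambda$. We use random agents for $L$ rounds, followed by positive agents of radius $3$ in the cube. Every hypothesis then makes at most $L$ mistakes, all within the first $L$ rounds.

Let $m=\lceil6(L/\Lambda)^{1/3}\rceil$. Divide $[0,1]$ into consecutive right-closed intervals $J_1,\dots,J_m$ of length $1/m$, and set
$$
S(\tau,z)=\frac{2m-j+1-\mathbf 1\{z\in J_j\}}{4m}\qquad\text{for }\tau\in J_j .
$$
This is a profile with values in $[1/4,1/2]$. Positive agents get the radius distribution that negative agents have under $Q$.

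Under $D_i$ and given $x$, a site set $A$ with $\tau_A\in J_j$ errs with probability
$$
\frac12\big(1-\bar S(\tau_A)\big)+\frac12S(\tau_A,x_i)=\frac12-\frac{\mathbf 1\{x_i\in J_j\}-1/m}{8m}. \tag{3}
$$
The hypothesis $h_i$ minimizes this expression, and it also beats the trivial classifiers. So all gaps are nonnegative.

Fix an action. Let $\pi_i$ be the probability that it selects a site set $A$ for which $\tau_A$ and $x_i$ lie in the same interval. Put $\delta_i=\max\{\pi_i-1/m,0\}$ and $\varepsilon_i=\delta_i^2$. To bound $\sum_i\varepsilon_i$, let $Y_j=\sum_i\delta_i(\mathbf 1\{x_i\in J_j\}-1/m)$. The coordinates of $x$ are independent, so $\mathbb EY_j^2\le\frac1m\sum_i\delta_i^2$. Therefore
$$
\sum_i\delta_i^2=\sum_i\delta_i\Big(\pi_i-\frac1m\Big)\le\mathbb E\max_j|Y_j|\le\Big(\sum_j\mathbb EY_j^2\Big)^{1/2}\le\Big(\sum_i\delta_i^2\Big)^{1/2},
$$
which gives $\sum_i\varepsilon_i\le1$. By the AM-GM inequality, $\pi_i\le1/m+\delta_i\le2/m+m\varepsilon_i/4$.

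Since $m\ge6$, equation (3) yields
$$
\operatorname{gap}_i\ge\frac{1-1/m-\pi_i}{8m}\ge\frac1{16m}-\varepsilon_i .
$$
The observations are determined by $x$, $y$ and the acceptance bit. The conditional law of that bit differs between $D_i$ and $Q$ only for negative agents. Bounding relative entropy by $\chi^2$-divergence and using $\bar S(1-\bar S)\ge3/16$, we get
$$
\operatorname{KL}_i\le\frac12\cdot\frac{16}3\cdot\frac{\pi_i+1/m^2}{16m^2}\le\frac1{2m^3}+\varepsilon_i .
$$
Apply Lemma 2 with horizon $L$, $c(\varphi)=c_0=1/(16m)$ and $\alpha=8/m^2$. The regret is at least $\min\{L/(32m),\Lambda m^2/64\}-1$. Both terms in the minimum are $\Omega((L^2\Lambda)^{1/3})$.

**Upper bound.** Run Algorithm 1 with $\gamma\le1/6$ and $\eta=\gamma^2$. By symmetry, $V_t$ is uniform on $[\gamma,1-\gamma]$. Almost surely, the indicator of a mistake is $M_t=\mathbf 1\{V_t<u_t\}$.

For $q\ge u_t$ we have $G_t(q)=0$. For $q<u_t$ we have $\mathbb E_tG_t(q)\le1$, because $V_t\in[q,q+\gamma]$ with probability at most $\gamma/(1-2\gamma)$. The window always lies inside $[0,1]$, so $\int G_t=(1-2\gamma)M_t$ and $\int G_t^2\le M_t/\gamma$. Lemma 1 with $b_t=0$ gives
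$$(1-3\gamma)M\le L(h)+\Lambda/\gamma^2 .$$
If $L(h)\le L$, it follows that $M-L(h)\le6\gamma L+2\Lambda/\gamma^2$. Take $\gamma=\min\{1/6,(\Lambda/L)^{1/3}\}$, with $\gamma=1/6$ when $L=0$. ∎

## 4 Original Features - After Deployment

Here the learner deploys without knowing which hypotheses will lie at the ends of the layout. The adversary exploits this by letting each negative agent reach only a small fraction of the sites. A mistake then says little about the best site. Deploying many sites produces more information, but increases the number of mistakes in proportion.

We prove the lower bounds for After, Post and Blind together. From now on, positive agents in the site space have radius $3$, so every nonempty classifier accepts them. For a profile $S$, write
$$B=\int_0^1\bar S(\tau)\,d\tau,\qquad B^*=\int_0^1S(\tau,\tau)\,d\tau .$$
Under $D_i$, the hypothesis $h_i$ errs with probability $B^*/2$.

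**Lemma 3.** *Let $\zeta\in(0,1]$ and $\beta>0$. Suppose that $B>0$, that $B^*\le(1-\zeta)B$, and that $S(\tau,z)\le2\bar S(\tau)$ everywhere. In After, assume also that $v\le\beta\bar S^2$. In Post, assume only that $v\le\beta\bar S$. In Blind, assume nothing further. Then the conditions on actions in Lemma 2 hold with $c_0=\zeta B/2$ and $\alpha=2\beta/\zeta$.*

*Proof.* A trivial classifier has gap at least $1/4\ge c_0$ and relative entropy $0$. For it we take $c=c_0$ and $\varepsilon_i=0$.

For a site set $A$, put $B_A=\mathbb E\,\bar S(\tau_A)$. Monotonicity gives $B_A\ge B$. Take
$$c=\frac{\zeta B_A}2,\qquad\varepsilon_i=\frac{\mathbf 1\{i\in A\}}{|A|}.$$
Thus $\varepsilon_i$ is the probability that $s_i$ is the nearest deployed site. Let $\xi$ be uniform on $[0,1]$ and independent of $x$. For every measurable $F:[0,1]^2\to[0,1]$,
$$
|\mathbb EF(\tau_A,x_i)-\mathbb EF(\tau_A,\xi)|\le2\varepsilon_i. \tag{4}
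$$
Indeed, replace $\tau_A$ by $\tau_{A\setminus\{i\}}$, where $\tau_\emptyset=1$. This changes each expectation by at most $\varepsilon_i$, and makes the two equal. Taking $F=2S$ gives
$$
|\mathbb ES(\tau_A,x_i)-B_A|\le\varepsilon_i. \tag{5}
$$

We have $\operatorname{gap}_i=\frac12(\mathbb ES(\tau_A,x_i)-B^*)$. By (5) and $B^*\le(1-\zeta)B_A$, this is at least $c-\varepsilon_i$. In particular, it is nonnegative when $i\notin A$. When $i\in A$, it is nonnegative because $\tau_A\le x_i$.

Since $\alpha c=\beta B_A$, it remains to show that $\operatorname{KL}_i\le\beta B_A+2\varepsilon_i$. Positive agents contribute nothing. Hence $\operatorname{KL}_i$ is at most half the $\chi^2$-divergence between the observations on a negative agent. We use $|S-\bar S|\le\bar S\le1/2$ in each case.

**After.** The divergence is $\mathbb EF(\tau_A,x_i)$ for $F=(S-\bar S)^2/(\bar S(1-\bar S))$, with $0/0=0$. This function takes values in $[0,1]$. By (4) and $v\le\beta\bar S^2$, the divergence is at most $2\beta B_A+2\varepsilon_i$.

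**Post.** The observation is either a rejection together with $x$, or an acceptance together with a site. By (4) with $F=4(S-\bar S)^2$, rejections contribute
$$
\mathbb E\frac{(S(\tau_A,x_i)-\bar S(\tau_A))^2}{1-\bar S(\tau_A)}\le2\,\mathbb Ev(\tau_A)+\varepsilon_i\le2\beta B_A+\varepsilon_i .
$$
Under $Q$, acceptance at $s_j$ has probability $B_A/|A|$ for each $j\in A$. Write its probability under $D_i$ as $B_A/|A|+d_j$. Since $|d_j|\le B_A/|A|$, acceptances contribute at most $\sum_j|d_j|$.

If $i\notin A$, every $d_j$ is zero, because $x_i$ is independent of the coordinates in $A$. If $i\in A$, the $d_j$ with $j\ne i$ are equal by symmetry. Then (5) gives
$$\sum_j|d_j|\le2|d_i|+\Big|\sum_jd_j\Big|\le2\varepsilon_i .$$
The whole divergence is therefore at most $2\beta B_A+3\varepsilon_i$.

**Blind.** Let $\delta=\mathbb ES(\tau_A,x_i)-B_A$, so that $|\delta|\le B_A$. The divergence is $\delta^2/(B_A(1-B_A))\le2|\delta|\le2\varepsilon_i$. ∎

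The condition for Post is weaker than the condition for After when $\bar S$ is small. The reason is that the features of the rare accepted agents can be inferred only from their absence among the many rejected agents. To use this, we spread the mistakes equally over $K$ dyadic scales.

**Definition 4 (Staircase profiles).** Let $K,m\ge1$ be integers, and let $a>0$ satisfy $a2^K\le1/2$. Put $\lambda=2^{1/m}$, $J_0=[0,a]$, and $J_j=(a\lambda^{j-1},a\lambda^j]$ for $1\le j\le mK$. Put $\sigma_0=1/2$ and $\sigma_j=\lambda^{1-j}/2$ for $j\ge1$. Both profiles below vanish for $\tau>a2^K$. For $\tau\in J_j$:

- the *noisy* profile has $S(\tau,z)=\sigma_{j+1}$ if $z\in J_j$, and $S(\tau,z)=\sigma_j$ otherwise;
- the *clean* profile, defined for $m=1$, has $S(\tau,z)=\sigma_j\mathbf 1\{z>a2^j\}$.

**Lemma 4.** *Let $n\ge T^2$, $\Lambda\ge24$ and $\mu=aK$. Consider either staircase profile, in Post with any $K$ or in After with $K=1$. For every learner there is an $i$ such that its expected excess of mistakes over $h_i$ under $D_i$ is at least*
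$$
2^{-12}\min\Big\{\frac{\mu T}m,\ \frac{\Lambda Km^2}\mu\Big\}-1 .
$$
*The hypothesis $h_i$ errs with probability at most $\mu/2$ under the noisy profile, and with probability $0$ under the clean one.*

*Proof.* Both functions are nonincreasing and left-continuous in $\tau$. For $\tau\in J_j$, both are at most $\sigma_j$, with equality when $z>1/2$. Hence $\sigma_j/2\le\bar S\le\sigma_j$ on $J_j$, and $S\le2\bar S$.

The numbers $\lambda-1$ and $1-1/\lambda$ lie in $[\frac1{2m},\frac1m]$. For $j\ge1$ this gives
$$|J_j|\,\sigma_j=\frac{a(\lambda-1)}2\in\Big[\frac a{4m},\frac a{2m}\Big].$$
Summing over $j$, and using $|J_0|\sigma_0=a/2$, we get $\mu/8\le B\le\mu$.

The noisy profile does not depend on $z$ when $\tau\in J_0$. On $J_j$ with $j\ge1$ it satisfies
$$
\bar S(\tau)-S(\tau,\tau)=(1-1/\lambda)\sigma_j(1-|J_j|)\ge\frac{\sigma_j}{4m},
$$
$$
v(\tau)\le(1-1/\lambda)^2\sigma_j^2|J_j|\le\frac a{m^3}\bar S(\tau).
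$$
Integrating the first inequality gives $B-B^*\ge\mu/(16m)\ge B/(16m)$.

The clean profile has $B^*=0$. On $J_j$ it satisfies $v\le\sigma_j^2\,a2^j\le a\sigma_j\le2a\bar S$.

So in both cases $v\le2am^{-3}\bar S$. If $K=1$, then $\bar S\ge1/8$ wherever it is nonzero, and hence $v\le16am^{-3}\bar S^2$. Lemma 3 applies with $\zeta=1/(16m)$ and $\beta=16a/m^3$. It gives $c_0\ge\mu/(256m)$ and $\alpha=512\mu/(Km^2)$. Lemma 2 completes the proof. ∎

To choose parameters for both models at once, define $\psi$ on $(0,T]$ by $\psi(z)=1$ in After and $\psi(z)=\ln(eT/z)$ in Post. Put
$$
R_0=\sqrt{T\Lambda\,\psi(\Lambda)},\qquad R_1(z)=\big(zT\Lambda\,\psi(z)\big)^{1/3},\qquad R_1(0)=0 .
$$
The function $\psi$ is nonincreasing and at least $1$, while $z\psi(z)$ is increasing and at most $T$. So $R_1$ is increasing, and $\Lambda\le\sqrt{T\Lambda}\le R_0\le T$. For $z\in[R_0,T]$ we have $(T\Lambda)^{3/2}\le R_1(z)^3\le zR_0^2$, and hence
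$$
\sqrt{T\Lambda}\le R_1(z)\le z. \tag{6}
$$

**Lemma 5.** *If $n\ge T^2$, the optimal regret in After and in Post is $\Omega(R_0+R_1(L))$.*

*Proof.* Given $\mu\in(0,1/4]$, take $K=1$ in After. In Post, take
$$K=\lfloor\log_2(1/\mu)\rfloor-1\ge\tfrac13\ln(1/\mu).$$
In both cases, $a=\mu/K$ satisfies $a2^K\le1/2$.

First use the clean profile with $\mu=R_0/(4T)$. The resulting sequences are almost surely realizable. In Post,
$$\ln(1/\mu)=\ln4+\tfrac12\big(\psi(\Lambda)-1-\ln\psi(\Lambda)\big)\ge\psi(\Lambda)/4 .$$
So $K\ge\psi(\Lambda)/12$ in both models. The two terms in the minimum of Lemma 4 are at least $R_0/4$ and $R_0/3$. This proves the bound $\Omega(R_0)$ for every $L$. If $L\le R_0$, then $R_1(L)\le R_1(R_0)\le R_0$, and we are done.

Suppose that $L>R_0$, and write $R=R_1(L)$. Use the noisy profile with $\mu=L/(4T)$ and $m=\lceil L/R\rceil$. By (6), $m\le2L/R$. Also $K\ge\psi(L)/3$. The two terms in the minimum are now at least $R/8$ and $4R/3$.

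It remains to account for sequences that violate the bound $L$. The number of mistakes of $h_i$ is binomial with mean at most $L/8$. By the Chernoff bound, it exceeds $L$ with probability at most $(e/8)^L$. This is at most $1/T$, because $L\ge\Lambda\ge2\ln T$. Such sequences contribute at most $1$ to the expected excess. The regret is therefore at least $2^{-15}R-2$. ∎

For the upper bound, the learner samples a hypothesis first and locates it in the layout afterwards.

> **Algorithm 2: Untrimmed Windows** (parameters $\gamma,\eta$)
>
> For $t=1,\dots,T$:
> 1. Deploy $f_t\sim p_t$.
> 2. Receive $(x_t,y_t)$ and draw $V_t$ uniformly from $I_t(f_t)$.
> 3. After a mistake, set $G_t=\frac1\gamma\mathbf 1_{[V_t-\gamma,V_t]\cap[0,1]}$. Otherwise set $G_t=0$.
> 4. Update by (1).

**Theorem 2.** *We have $\mathcal R_{\rm After}\le6\sqrt{T\Lambda}+6(LT\Lambda)^{1/3}$. If $n\ge T^2$, then $\mathcal R_{\rm After}=\Theta\big(\sqrt{T\Lambda}+(LT\Lambda)^{1/3}\big)$.*

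*Proof.* Lemma 5 gives the lower bound. In Algorithm 2, $V_t$ is uniform on $[0,1]$, and the indicator of a mistake is almost surely $M_t=\mathbf 1\{V_t<u_t\}$. As in Theorem 1, $\mathbb E_tG_t(q)\le\mathbf 1\{q<u_t\}$ and $\int G_t^2\le M_t/\gamma$. The window is cut off only if $V_t<\gamma$, so $\int G_t\ge M_t-\mathbf 1\{V_t<\gamma\}$.

Let $\eta=\theta\gamma$ with $0<\theta\le1/2$. Lemma 1 gives
$$
(1-\theta)M\le L(h)+\gamma T+\frac\Lambda{\theta\gamma}.
$$
With $\gamma=\sqrt{\Lambda/(\theta T)}$ and $L(h)\le L$, we obtain $M-L(h)\le2\theta L+4\sqrt{T\Lambda/\theta}$. Take $\theta=\min\{1/2,(T\Lambda/L^2)^{1/3}\}$, with $\theta=1/2$ when $L=0$. ∎

## 5 Manipulated Features Only

In Post, the learner may be unable to form the layout after a false positive. We therefore update only on rejected agents, who do not move. When a negative agent is correctly rejected, we *reward* a window of hypotheses. In expectation, this differs from the charge we would like to make by a constant, and constants do not affect the update (1).

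The equivalence fails for windows that extend past the end of the layout. We supply the missing reward in occasional rounds that reject everyone. To keep those rounds rare, windows must be narrow near $1$. To keep the bias small when few hypotheses err, they must also be narrow near $0$. In the middle they should be wide, which reduces the variance.

**Definition 5 (Tapered windows).** For $\gamma,\theta\in(0,1/2]$, $q\in[0,1]$ and $z\ge0$, let
$$
w(q)=\gamma+\theta\min\{q,1-q\},\qquad\kappa(q,z)=\frac{\mathbf 1\{q\le z\le q+w(q)\}}{w(q)} .
$$
For every $q$ we have $\int_0^\infty\kappa(q,z)\,dz=1$.

> **Algorithm 3: Learning from Rejections** (parameters $\gamma,\theta,\eta$)
>
> For $t=1,\dots,T$:
> 1. With probability $\gamma$, *inspect* by deploying $\emptyset$. Otherwise deploy $f_t\sim p_t$.
> 2. If the agent is accepted, set $G_t=0$ and go to step 6.
> 3. The agent was rejected, so $x_t=\Delta_t$. Form the layout.
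> 4. In a round without inspection, draw $V_t$ uniformly from $I_t(f_t)$. Set $G_t(q)=\pm\kappa(q,V_t)/(1-\gamma)$, with the sign of $y_t$.
> 5. In a round with inspection, set $G_t(q)=-\frac1\gamma\int_1^\infty\kappa(q,z)\,dz$ if $y_t=-$, and $G_t=0$ if $y_t=+$.
> 6. Update by (1).

**Lemma 6.** *Let $b_t=\mathbf 1\{y_t=-\}$. The charges of Algorithm 3 satisfy $|G_t|\le2/\gamma$, and*

1. $\mathbb E_tG_t(q)+b_t\le\mathbf 1\{q<u_t\}$;
2. $b_t+\mathbb E_t\int_0^1G_t\ge(1-\theta)u_t-\gamma$;
3. $\mathbb E_t\int_0^1G_t^2\le\frac4\theta\ln\big(1+\frac\theta{2\gamma}\big)+2$.

*Proof.* The bound on $|G_t|$ follows from $w\ge\gamma$ and $\gamma\le1/2$. For the analysis, imagine drawing $V_t$ in every round without inspection. It is then uniform on $[0,1]$.

In such a round, a positive agent is rejected when $V_t<u_t$. So for a positive agent, $\mathbb E_tG_t(q)=\int_0^{u_t}\kappa(q,z)\,dz$. A negative agent is rejected when $V_t>u_t$. Adding the contribution of inspection gives
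$$
\mathbb E_tG_t(q)=-\int_{u_t}^1\kappa(q,z)\,dz-\int_1^\infty\kappa(q,z)\,dz=\int_0^{u_t}\kappa(q,z)\,dz-1 .
$$
For either label, therefore,
$$\mathbb E_tG_t(q)+b_t=\int_0^{u_t}\kappa(q,z)\,dz.$$
The right side lies in $[0,1]$ and vanishes for $q\ge u_t$, which proves item 1. It equals $1$ when $q\le(1-\theta)u_t-\gamma$, because then $q+w(q)\le u_t$. This proves item 2.

For item 3, rounds without inspection contribute at most
$$
\frac1{1-\gamma}\int_0^1\!\!\int_0^1\kappa(q,z)^2\,dz\,dq\le2\int_0^1\frac{dq}{w(q)}=\frac4\theta\ln\Big(1+\frac\theta{2\gamma}\Big).
$$
An inspection charge has magnitude at most $1/\gamma$, and is nonzero only if $q+w(q)>1$. That inequality implies $1-q<\gamma/(1-\theta)\le2\gamma$. So inspection contributes at most $\gamma\cdot\gamma^{-2}\cdot2\gamma=2$. ∎

**Theorem 3.** *We have*
$$
\mathcal R_{\rm Post}\le16\left(\sqrt{T\Lambda\ln\frac{eT}\Lambda}+\Big(LT\Lambda\ln\frac{eT}L\Big)^{1/3}\right),
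$$
*where the second term is zero for $L=0$. If $n\ge T^2$, this bound is tight up to a constant factor.*

*Proof.* Lemma 5 gives the lower bound. For the upper bound, let $\psi(z)=\ln(eT/z)$, $L'=\max\{L,R_0\}$ and $R=R_1(L')$. By (6), we have $\sqrt{T\Lambda}\le R\le L'\le T$ and $R\le R_0+R_1(L)$. Run Algorithm 3 with
$$
\theta=\frac R{2L'},\qquad\gamma=\frac R{2T},\qquad\eta=\frac\Lambda{4R}.
$$
Then $\theta,\gamma\le1/2$. Since $T\Lambda\le R^2$, we also have $\eta\le\gamma/2$, so $\eta G_t\ge-1$. Item 3 of Lemma 6 gives
$$
\mathbb E_t\int_0^1G_t^2\le\frac{8L'}R\ln\Big(1+\frac T{2L'}\Big)+2\le\frac{10L'\psi(L')}R=\frac{10R^2}{T\Lambda}.
$$
Let $U=\mathbb E\sum_tu_t$. Lemma 1 and items 1 and 2 of Lemma 6 imply
$$
(1-\theta)U\le L(h)+\gamma T+\frac\Lambda\eta+\frac{10\eta R^2}\Lambda=L(h)+7R .
$$
If $L(h)\le L$, then $U\le L(h)+2\theta L'+14R=L(h)+15R$. Without inspection the learner errs with probability $u_t$, so $M\le U+\gamma T\le L(h)+16R$. ∎

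### 5.1 Price of Hidden Features

Theorems 2 and 3 determine the cost of hiding the original features when $n\ge T^2$. On realizable sequences, the optimal mistake bound grows by a factor $\Theta\big(\sqrt{\ln(eT/\Lambda)}\big)$. When $L$ is a constant fraction of $T$, the regret grows by only a constant factor.

Hiding all features is far more costly. The following is an online counterpart of the sample complexity lower bound for Blind in [SBM23], and we include it to complete the table.

**Corollary 1.** *If $n\ge T^2$, then $\mathcal R_{\rm Blind}=\Theta(T)$ for every $L$.*

*Proof.* Use the clean profile with $K=1$ and $a=1/4$. It has $B^*=0$, $B\ge1/32$ and $S\le2\bar S$. In Blind, Lemma 3 applies with $\zeta=1$ and arbitrarily small $\beta$. Lemma 2 then forces at least $T/128-1$ expected mistakes on realizable sequences. The upper bound $T$ is immediate. ∎

## 6 Conclusion

We determined the optimal regret against agents with private manipulation radii, for every loss level $L$ and all class sizes $n\ge T^2$. The four feedback models have four different rates on realizable sequences, while three of them coincide on unrestricted sequences. The features of rejected agents alone suffice for logarithmic dependence on the class size.

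Several questions remain.

1. What are the exact rates for $n<T^2$? Our upper bounds still hold there, but for small enough $n$ it is better to treat each hypothesis as a bandit arm.
2. Can the same rates be attained with high probability against adaptively chosen agents, by a learner that is told neither $L$ nor $T$?
3. Our learners keep one weight per hypothesis. Can they be made efficient given an optimization oracle for $\mathcal H$?
4. A single private radius orders the hypotheses totally. Which manipulation sets with several private parameters still allow logarithmic dependence on $n$?
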